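# A necessary and sufficient condition for incremental $\mathcal L_\infty$ string stability of heterogeneous bidirectional platoons with Lipschitz nonlinear couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider platoons assembled, in any number and order, from a compact catalogue of vehicle types. Each vehicle reacts to its two neighbours through a nonlinear, possibly asymmetric law, assumed time-invariant and $C^1$ with bounded derivative. We prove that these platoons are incrementally $\mathcal L_\infty$ string stable, with exponential decay, if and only if all finite platoons and ring roads built from the catalogue are contracting at a common rate. Each arrangement may use its own norm, and no relation between the norms is required. For finite catalogues, arrangements of bounded length determine the optimal rate to any prescribed accuracy. For string stability of a single equilibrium, we show that the analogous criterion is false and that the property is undecidable.

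## 1 Introduction

A platoon is a line of vehicles, each regulating its motion from measurements of its neighbours and possibly from a broadcast reference. It is $\mathcal L_\infty$ string stable when the largest error along the line is bounded in terms of the largest initial error and the largest disturbance, independently of the number of vehicles. When vehicles differ and may join in any order, this is a requirement on infinitely many systems of growing dimension.

Monteil, Russo and Shorten (2018) gave a sufficient condition for nonlinear, bidirectional, heterogeneous platoons. It requires every block row of the Jacobian to be diagonally dominant. The platoon is then contracting in one particular norm, the maximum of the vehicles' Euclidean norms. Here we find the exact condition for time-invariant Lipschitz laws. The norm can be chosen freely for each arrangement of vehicles, provided that rings are tested along with open strings.

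### Literature review

String stability was formalized by Swaroop and Hedrick (1996), and its disturbance version by Besselink and Johansson (2017). The general nonlinear criteria of Monteil et al. (2018), Besselink and Knorn (2018) and Karafyllis et al. (2025) are sufficient conditions. Farnam and Sarlette (2018) prove an impossibility result for homogeneous controllers using only relative measurements.

Rings are a standard surrogate for long strings (Bando et al., 1995; see the survey by Stüdli et al., 2017). For identical linear systems, Fourier analysis explains why (Bamieh et al., 2002). That argument does not cover arbitrary orderings or state-dependent Jacobians. Open strings alone are misleading: their eigenvalues can stay away from the imaginary axis while their gain grows exponentially (Herman et al., 2015).

The closest mathematical precedent is the theorem of Berger and Wang (1992), which recovers the growth of matrix products from their spectral radii in a fixed dimension. Kalinin (2011), Morris (2012) and Kassel and Potrie (2022) give related results for matrix cocycles. For non-selfadjoint random operators, the relation between periodic and general spectra is the subject of a conjecture discussed by Chandler-Wilde and Hagger (2015).

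### Contribution of this paper

For time-invariant $C^1$ laws with bounded derivatives, we prove the following.

1. For a compact catalogue, the optimal length-independent incremental decay rate equals the worst contraction rate of a finite platoon or ring (Theorem 1).
2. For a finite catalogue, arrangements of bounded length determine this rate within $\epsilon$ (Corollary 1). The length bound is not explicit. It depends only on $\epsilon$, the state dimension, the number of types and the Lipschitz constant.
3. If only convergence to the desired configuration is required, the ring criterion fails and string stability is undecidable (Theorem 2).

The main difficulty is that vehicle types are frozen while the Jacobians vary in time. A growing perturbation may travel back and forth over the same vehicles, so pieces of its history cannot be freely rearranged into a periodic one. We show that a typical growing perturbation either returns exactly to its starting point or drifts steadily enough to be wrapped around a ring.

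## 2 Notation and problem formulation

### 2.1 Notation

The Euclidean norm is $|\cdot|$. For $X=(x_i)$ we put $|X|_\infty=\sup_i|x_i|$, and $\|\cdot\|$ denotes the induced operator norm. For a block row $J=[J^-\;J^0\;J^+]$ we put $\|J\|=\|J^-\|+\|J^0\|+\|J^+\|$. The spectral radius is $\rho$. The matrix measure induced by a norm is $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$.

### 2.2 System description

Let $x_i\in\mathbb R^n$ be the deviation of vehicle $i$ from its desired motion. Each type $\tau$ in a catalogue $\Sigma$ has a law $f_\tau$, used when the vehicle has a follower, and a law $g_\tau$, used when it is last. A word $u\in\Sigma^N$, $N\ge1$, defines the **platoon**

$$
\begin{aligned}
\dot x_i&=f_{u_i}(x_{i-1},x_i,x_{i+1})+d_i,\qquad 1\le i<N,\\
\dot x_N&=g_{u_N}(x_{N-1},x_N)+d_N .
\end{aligned}\tag{1}
$$

The leader's deviation $x_0(\cdot)$ is any continuous signal, and the disturbances are piecewise continuous. The same word defines a **ring**, in which every vehicle uses its law $f_{u_i}$ and indices are taken modulo $N$. An **arrangement** is a platoon or a ring.

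**Assumption 1.** The catalogue $\Sigma$ is a compact metric space, for example a finite set. The laws are $C^1$, with $\|Df_\tau\|,\|Dg_\tau\|\le M$ everywhere. Their derivatives depend continuously on $\tau$ in the supremum norm.

The tanh protocol of Monteil et al., with positive gains in compact intervals, has this form. Its reference feedback is a function of $x_i$, and the reference acceleration is absorbed in $d_i$.

### 2.3 Control goals

**Definition 1.** The catalogue is *incrementally $\mathcal L_\infty$ string stable* if there are $K,c>0$ with the following property. For every platoon, any two solutions $X,Y$ with the same $x_0(\cdot)$ and disturbances $d,\tilde d$ satisfy

$$
|X(t)-Y(t)|_\infty\le Ke^{-ct}|X(0)-Y(0)|_\infty
+K\int_0^te^{-c(t-s)}|d(s)-\tilde d(s)|_\infty\,ds .\tag{2}
$$

**Definition 2** (Besselink and Johansson; Monteil et al.). Suppose the laws vanish at the origin. The catalogue is *disturbance $\mathcal L_\infty$ string stable* if there are $\alpha\in\mathcal{KL}$ and $\beta\in\mathcal K$ such that every platoon with $x_0\equiv0$ satisfies

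$$
|X(t)|_\infty\le\alpha(|X(0)|_\infty,t)+\beta\big(\sup\nolimits_s|d(s)|_\infty\big).
$$

Taking $Y\equiv0$ shows that Definition 1 implies Definition 2. The contraction argument of Monteil et al. in fact establishes (2).

## 3 Results

For an arrangement $\mathcal S$, let $\mathcal A(\mathcal S)$ be the set of its Jacobians with respect to $(x_1,\dots,x_N)$, evaluated at all states and, for a platoon, all values of $x_0$. Define

$$
c(\mathcal S)=\sup\{c:\text{ some norm on }\mathbb R^{nN}\text{ has }\mu(A)\le-c\text{ for all }A\in\mathcal A(\mathcal S)\},
\qquad c_*=\inf_{\mathcal S}c(\mathcal S).
$$

These numbers lie in $[-M,M]$. A **transition** of duration $t$ is a product

$$
\Phi=e^{t_kA_k}\cdots e^{t_1A_1},\qquad A_a\in\mathcal A(\mathcal S),\quad t_a\ge0,\quad\textstyle\sum_at_a=t.\tag{3}
$$

**Theorem 1.** *Let Assumption 1 hold.*

1. *For every real $c<c_*$ there is $K$ such that (2) holds for all platoons.*
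2. *If (2) holds for all platoons with some $K$ and $c$, even only for $d=\tilde d$, then $c\le c_*$.*
3. *We have $-c_*=\sup t^{-1}\log\rho(\Phi)$, taken over all arrangements and all their transitions of duration $t>0$.*

*In particular, the catalogue is incrementally $\mathcal L_\infty$ string stable if and only if $c_*>0$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The norms defining $c(\mathcal S)$ may become arbitrarily distorted as $N$ grows, yet $K$ does not depend on $N$. Conditions C2 and C3 of Monteil et al. are one way to bound $c_*$ from below, using $|\cdot|_\infty$ for every arrangement. For linear laws, $-c_*$ is the supremum of the real parts of the eigenvalues of all arrangements.

**Remark 2.** Part 2 uses disturbances of arbitrary size. For second-order vehicles it remains true when they act only on the accelerations, as the proof shows.

**Remark 3.** If the laws are invariant under a common shift of all positions, every ring has a neutral direction and $c_*\le0$. Theorem 1 then says that differences between solutions grow subexponentially in time, uniformly in length and order, exactly when $c_*=0$.

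Let $c_L$ be the infimum of $c(\mathcal S)$ over arrangements with at most $L$ vehicles.

**Corollary 1.** *For all $n,m,M$ and $\epsilon>0$ there are $L$ and $K$ with the following property. Every catalogue with at most $m$ types that satisfies Assumption 1 obeys (2) with this $K$ and $c=c_L-\epsilon$. In particular, $c_L-\epsilon\le c_*\le c_L$.*

*Proof.* See Appendix B. ∎

The next result shows why Theorem 1 concerns the incremental property.

**Theorem 2.** *To every Turing machine one can effectively assign a predecessor-follower catalogue with one type and $n=5$. It satisfies Assumption 1, its law is piecewise polynomial with rational coefficients, and:*

1. *for $d=0$ and $x_0=0$, every arrangement of $N$ vehicles satisfies $|X(t)|_\infty\le K_Ne^{-t}|X(0)|_\infty$ for some $K_N$;*
2. *Definition 2 holds if and only if the machine halts from every configuration.*

*Hence a common exponential rate of convergence to the equilibrium does not imply Definition 2. Moreover, no algorithm decides Definition 2, even among catalogues with property 1.*

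*Proof.* See Appendix B. ∎

## 4 Analytical validation

**Beyond diagonal dominance.** Consider

$$
m_i\ddot q_i=k(q_{i-1}-q_i)+k(q_{i+1}-q_i)-m_i\big(pq_i+\psi_i(\dot q_i)\big)+\bar d_i ,
$$

with the rear term omitted for the last vehicle. Let $k,p>0$, and take finitely many types, with $C^1$ damping satisfying $0<b_1\le\psi_i'\le b_2$.

Put $\eta=\min\{b_1/3,\,p/b_2\}$. For a variation $(q,v)$, with $q_0=0$ in a platoon, let

$$
V=\sum_im_i(v_i^2+pq_i^2+2\eta q_iv_i)+k\sum_i(q_i-q_{i-1})^2 .
$$

This form is positive definite. Along the variational equation of any arrangement,

$$
\dot V+\eta V\le-\sum_im_i\big[(2\psi_i'-3\eta)v_i^2+2\eta(\psi_i'-\eta)q_iv_i+\eta pq_i^2\big]\le0 .
$$

So $c_*\ge\eta/2$, and Theorem 1 gives string stability for every stiffness $k$.

Diagonal dominance fails for large $k$, already for identical unit masses with $\psi(v)=bv$ and in any common local coordinates. Indeed, dominance is unaffected by reversing the sign of the rear off-diagonal block. After that reversal, a ring of four vehicles has eigenvalues solving $s^2+bs+p+2k(1+\mathrm i)=0$. One of them is unstable when $4k^2>b^2(p+2k)$.

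**Mixed rings must be tested.** Take the two types

$$
\begin{aligned}
\mathrm S:&\quad\ddot q_i=(q_{i-1}-q_i)+(q_{i+1}-q_i)-0.1q_i-0.1\dot q_i,\\
\mathrm P:&\quad\ddot q_i=8(q_{i-1}-q_i)-q_i-6\dot q_i ,
\end{aligned}
$$

again omitting the rear term for the last vehicle.

Every platoon is block triangular, with a block ending at each P and at the last vehicle. Dividing the P equations by 8 makes each diagonal block a symmetric damped mass-spring chain. By Rayleigh quotients, each eigenvalue solves $s^2+bs+\kappa=0$ for some $b\in[0.1,6]$ and $\kappa\ge0.1$. Thus every platoon has $c(\mathcal S)\ge1/60$. Rings containing only S have rate $0.05$, and rings containing only P have rate $3-\sqrt8$.

However, the transfer function across a pair SP is

$$
H(s)=\frac{8}{(s^2+0.1s+2.1)(s+3)^2-8},\qquad |H(\mathrm i)|=\frac8{|0.2+7.4\,\mathrm i|}>1 .
$$

By continuity and the open mapping theorem, $H$ equals a root of unity somewhere in the open right half-plane. Some alternating ring is therefore unstable, and $c_*<0$.

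## 5 Conclusions

For time-invariant Lipschitz laws, contraction of finite strings and rings at a common rate is exactly what incremental $\mathcal L_\infty$ string stability requires. Each $c(\mathcal S)$ is the decay rate of a finite-dimensional switched system and may itself be hard to compute, but any Lyapunov norm gives a usable bound. An explicit length bound in Corollary 1 and an exact criterion for time-dependent laws remain open.

# Appendix

## A Mathematical tools

We use the identity $\rho(P)=\limsup_q|\operatorname{tr}P^q|^{1/q}$ and the following known results.

**T1** (Berger and Wang, 1992). Let $\mathcal M$ be a bounded set of complex square matrices. Suppose that, for every $k$, every product of $k$ elements has spectral radius at most $a^k$. Then $\lim_k\sup\|M_k\cdots M_1\|^{1/k}\le a$.

**T2** (Bernstein's estimate). Let $F$ be entire on $\mathbb C^k$, bounded by $b_0$ on $[-1,1]^k$ and by $b_1$ on the polydisc of radius 2. Its Chebyshev coefficients satisfy $|F_\nu|\le2^k\min\{b_0,\,b_1e^{-(\nu_1+\dots+\nu_k)}\}$. This is Cauchy's estimate after substituting $x_a=(z_a+z_a^{-1})/2$, on $|z_a|=1$ and on $|z_a|=e$.

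In T3–T5, $\vartheta$ is a homeomorphism of a compact metric space $\Omega$, the map $G$ is continuous and matrix-valued, and $G^{(k)}(\omega)=G(\vartheta^{k-1}\omega)\cdots G(\omega)$.

**T3** (Schreiber; Sturman and Stark; in this form Morris, 2013, Appendix A). The limit of $k^{-1}\log\max_\Omega\|G^{(k)}\|$ is the supremum, over ergodic measures $\mathbb P$, of the top Lyapunov exponent $\inf_kk^{-1}\int\log\|G^{(k)}\|\,d\mathbb P$.

**T4** (Oseledets' theorem for possibly singular matrices; Froyland et al., 2010). For an ergodic measure there is, almost everywhere, a measurable splitting $\bigoplus_aV_a(\omega)$ with $G(\omega)V_a(\omega)\subseteq V_a(\vartheta\omega)$. Nonzero vectors of $V_a$ grow at the $a$-th distinct Lyapunov exponent.

**T5** (Atkinson, 1976). Let $j:\Omega\to\mathbb Z$ be integrable with mean zero for an ergodic measure. Then almost every point $\omega$ of a measurable set $B$ has infinitely many $k>0$ with $\vartheta^k\omega\in B$ and $\sum_{a<k}j(\vartheta^a\omega)=0$.

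We also need a standard propagation estimate of Lieb–Robinson type.

**Lemma 1.** *Consider systems $\dot z_l=J_l(t)(z_{l-1},z_l,z_{l+1})$ with $\|J_l(t)\|\le1$, on a segment, a ring or the line $\mathbb Z$.*

*(a) We have $|z(t)|_\infty\le e^t|z(0)|_\infty$. On the line, $|z_i(t)|\le e^{3t}\sup_le^{-|l-i|}|z_l(0)|$.*

*(b) Suppose two systems have the same rows and initial values at the sites $|l-i|<R$, and both initial states have norm at most 1. Then $|z_i(t)-z_i'(t)|\le3e^{3t-R}$.*

*Proof.* With the weights $e^{-|l-i|}$, the system matrix has norm at most $e<3$. This gives (a). For (b), put $Y=\max_{|l-i|<R}e^{-|l-i|}|z_l-z_l'|$. By (a), $Y(t)\le3\int_0^t(Y(s)+2e^{s-R})\,ds$, and Gronwall's inequality applies. ∎

For rows bounded by $M$, replace $t$ by $Mt$.

## B Proofs of the technical results

### B.1 Reduction to a linear statement

A **linear family** consists of a compact metric space $\Sigma$, a set $\mathcal P$ with a distinguished element $0$, and bounded maps $J_\tau:\mathcal P^3\to\mathbb R^{n\times3n}$. These maps depend continuously on $\tau$ in the supremum norm. No regularity on $\mathcal P$ is required. For sequences $w$ of types and $p$ of parameters, on the line or on a ring, put

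$$
(A_w(p)z)_i=J_{w_i}(p_{i-1},p_i,p_{i+1})(z_{i-1},z_i,z_{i+1}).
$$

A transition is a product (3) of exponentials of such operators, in which **$w$ is fixed and $p$ varies**.

**Proposition 1.** *Suppose every ring transition of duration $t$ satisfies $\rho(\Phi)\le e^{\alpha t}$. Then for every $\gamma>\alpha$ there is $K$ such that every line transition satisfies $\|\Phi\|\le Ke^{\gamma t}$.*

Sections B.2–B.6 prove this. By subtracting $\alpha I$ and rescaling time, we assume that $\alpha=0$ and $\|J_\tau\|\le1$. By enlarging the metric without changing its topology, we assume that $\|J_\tau-J_{\tau'}\|\le\operatorname{dist}(\tau,\tau')$. Put

$$
D(w,w')=\sup_le^{-|l|}\operatorname{dist}(w_l,w_l'),\qquad(\sigma w)_l=w_{l+1}.
$$

Constants $C$ never depend on the ordering, the number of vehicles, the parameter signal or time.

### B.2 Frozen parameters

**Lemma 2.** *For every $\epsilon>0$ there is $C$ such that $\|e^{tA_w(0)}\|\le Ce^{\epsilon t}$ for all $w\in\Sigma^{\mathbb Z}$ and $t\ge0$.*

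*Proof.* For $u\in\Sigma^N$, let $B_u$ have the rows $J_{u_i}(0,0,0)$ and the antiperiodic closure $z_0=-z_N$, $z_{N+1}=-z_1$. Its eigenvalues are eigenvalues of the ring $uu$. They therefore lie in
$$\mathcal H=\{\lambda:|\lambda|\le1,\ \operatorname{Re}\lambda\le0\}.$$
For $s\notin\mathcal H$ put $Q_u=|\det(s-B_u)|$. We will show that the resolvent of $B_u$ is subexponential in $N$.

*Transfer matrices* (compare Molinari, 2008). Write $[a_i\;b_i\;c_i]=[0\;sI\;0]-J_{u_i}(0,0,0)$, and let
$$H_u(z_0,\dots,z_{N+1})=(a_iz_{i-1}+b_iz_i+c_iz_{i+1})_{i=1}^N.$$
When $c_i$ is invertible, put

$$
S_i=\begin{bmatrix}0&I\\-c_i^{-1}a_i&-c_i^{-1}b_i\end{bmatrix},\qquad
T_{u_i}=\det c_i\cdot\bigoplus_{r=0}^{2n}\Lambda^rS_i,\qquad T_u=T_{u_N}\cdots T_{u_1},
$$

where $\Lambda^r$ is the $r$-th exterior power. Each entry of $T_{u_i}$ is zero or, up to sign, a maximal minor of $[a_i\;b_i\;c_i]$. So $T_{u_i}$ extends polynomially to singular $c_i$.

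For $2n\times2n$ matrices $U,V$, the linear map
$$z\mapsto\big(U(z_0,z_1)+V(z_N,z_{N+1}),\ H_uz\big)$$
has determinant

$$
\det(U+VS_N\cdots S_1)\prod_i\det c_i .\tag{4}
$$

To see this, make the block triangular change of variables $z\mapsto((z_0,z_1),H_uz)$. By the Cauchy–Binet formula, (4) is a linear function of $T_u$ whose coefficients depend only on $U,V$. In that form it holds also for singular $c_i$.

Taking $U=V=I$ gives

$$
Q_u=|\operatorname{tr}T_u|.\tag{5}
$$

Now take unit vectors as the rows of $[U\;V]$. For $N\ge2$, this shows that every maximal minor of $H_u$ containing all columns of $z_2,\dots,z_{N-1}$ has modulus at most $C\|T_u\|$.

*The determinants are almost multiplicative.* Fix $s_0\notin\mathcal H$ and $\eta>0$. Since $\mathcal H$ is convex, Runge's theorem gives a polynomial $\pi$ such that
$$\big|\log|s-\lambda|-\operatorname{Re}\pi(\lambda)\big|\le\eta/(4n)$$
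for $\lambda\in\mathcal H$ and $s$ near $s_0$.

Let $u=u^1\cdots u^k$ consist of blocks of length $\ell\ge2$, so that $N=k\ell$. The matrices $B_u$ and $B'=\bigoplus_hB_{u^h}$ have norm at most 1, and their difference has rank at most $2kn$. Telescoping gives $|\operatorname{tr}(B_u^m-B'^m)|\le4knm$. Hence, for a sufficiently large fixed $\ell$,

$$
\Big|\log Q_u-\sum_h\log Q_{u^h}\Big|\le\tfrac12\eta N+C_\pi k\le\eta N .\tag{6}
$$

The matrices $T_v/Q_v$, $v\in\Sigma^\ell$, form a bounded set. By (5) and (6), a product of $k$ of them has trace of modulus at most $e^{\eta k\ell}$. Applying this to powers gives the same bound for its spectral radius.

By T1, there is $k_0$ such that, at $s=s_0$, the supremum of the norms of $k_0$-fold products is less than $e^{2\eta k_0\ell}$. This persists for $s$ near $s_0$. In that neighbourhood,

$$
\|T_u\|\le Ce^{2\eta N}\prod_hQ_{u^h}.\tag{7}
$$

*The resolvent.* Consider a cofactor of $s-B_u$ that deletes a row of vehicle $i$ and a column of vehicle $j$. Set aside the first block, the last block, and the blocks containing $i,j-1,j,j+1$. These are at most five blocks. The remaining vehicles form at most three intervals of whole blocks.

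Apply Laplace expansion along the rows of these intervals. The interior columns of an interval vanish in all other rows. So in a nonzero term, the minor belonging to an interval contains all its interior columns. There are boundedly many such terms, and the complementary minors have bounded size.

The numbers $Q_v$, $v\in\Sigma^\ell$, are bounded away from zero. By (7) and (6), the cofactor therefore has modulus at most
$$Ce^{2\eta N}\prod_hQ_{u^h}\le Ce^{3\eta N}Q_u.$$
Thus $\|(s-B_u)^{-1}\|\le Ce^{4\eta N}$ near $s_0$.

*Conclusion.* Cover a contour around $\mathcal H$, contained in $\operatorname{Re}s\le\eta$, by finitely many such neighbourhoods. For $N$ divisible by all the corresponding block lengths, Cauchy's formula gives $\|e^{tB_u}\|\le Ce^{4\eta N+\eta t}$.

Given $w$, a site $i$ and a time $t$, put $R=\lceil3t\rceil+1$. Take for $u$ a window of $w$ containing $[i-R,i+R]$, with admissible length $N\le6t+C$. Lemma 1(b) gives $\|e^{tA_w(0)}\|\le Ce^{25\eta t}+3$. ∎

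### B.3 Inserting differences of Jacobians

**Lemma 3.** *For every $\theta\in(0,1]$ there is $K_\theta$ with the following property. On any ring, let $\Psi_1,\dots,\Psi_k$ be transitions of total duration $t$, and let each $\Delta^a$ have the form $A_w(p)-A_w(p')$. Then*

$$
\rho(\Delta^k\Psi_k\cdots\Delta^1\Psi_1)\le K_\theta^k\,e^{\theta t}.
$$

*Proof.* Expand the product into $2^k$ terms $A_k\Psi_k\cdots A_1\Psi_1$. The trace of one term is the mixed derivative $\partial_1\cdots\partial_kF(0)$, where

$$
F(h)=\operatorname{tr}\big(e^{h_kA_k}\Psi_k\cdots e^{h_1A_1}\Psi_1\big).
$$

On $[0,2]^k$, this is the trace of a ring transition, so $|F|\le nN$. For complex $|h_a|\le3$, we have $|F|\le nNe^{t+3k}$. Applying T2 in the variables $h_a-1$ gives

$$
|F_\nu|\le2^knN\,e^{\theta(t+3k-\nu_1-\dots-\nu_k)}.
$$

The Chebyshev polynomial of degree $\nu$ has derivative of modulus $\nu^2$ at $-1$. The trace of the original product therefore has modulus at most $nNK_\theta^ke^{\theta t}$, where $K_\theta=4e^{3}\sum_\nu\nu^2e^{-\theta\nu}$. Applying this to powers of the product removes the factor $nN$. ∎

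### B.4 Paths of a perturbation

Let $p^{\le i}$ be $p$ with its entries beyond site $i$ replaced by $0$. Define
$$\Delta_i(p)=A_w(p^{\le i})-A_w(p^{\le i-1}).$$
This operator has norm at most 2. It reads only the sites $i-2,\dots,i+2$ and writes only to $i-1,i,i+1$. Telescoping in each row gives

$$
A_w(p)-A_w(0)=\sum_i\Delta_i(p).\tag{8}
$$

Let $E_i$ embed $\mathbb R^{3n}$ at the sites $i-1,i,i+1$, so that $\Delta_i=E_iE_i^\top\Delta_i$.

Fix $\theta\in(0,\frac12]$, and choose $t_*$ with

$$
e^{\theta t_*}\ge\max\{K_\theta,\ 41,\ 12/\theta^2\}.\tag{9}
$$

A **step** $\xi$ consists of a duration $t\ge t_*$, a jump $j\in\mathbb Z$, a piecewise constant parameter signal on $[0,t_*]$, and a parameter sequence $p$. If $\Phi_w$ is the transition produced by that signal, the matrix of the step is

$$
G_\xi(w)=e^{-8\theta t+\theta|j|}\;E_j^\top\Delta_j(p)\,e^{(t-t_*)A_w(0)}\,\Phi_wE_0 .\tag{10}
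$$

A **path** in $w$ is a list of steps $\xi_0,\dots,\xi_{k-1}$. It visits the sites $i_0=0$ and $i_{a+1}=i_a+j_a$. Its matrix is
$$G_{\xi_{k-1}}(\sigma^{i_{k-1}}w)\cdots G_{\xi_0}(w).$$
The path is **closed** if $\sigma^{i_k}w=w$. In particular, it is closed if $i_k=0$.

**Lemma 4.** *The following hold.*

- **(P1)** $\|G_\xi(w)\|\le Ce^{-\theta(t+|j|)}$.
- **(P2)** $\|G_\xi(w)-G_\xi(w')\|\le Ce^{3t+|j|}D(w,w')$.
- **(P3)** *The matrix of a closed path has spectral radius at most 1.*

*Proof.* Let $G^\circ$ be the matrix (10) without its scalar prefactor.

(P1) Lemma 1(a) gives $\|G^\circ\|\le41e^{3t-|j|}$, and Lemma 2 gives $\|G^\circ\|\le Ce^{\theta t}$. Take the geometric mean with weights $2\theta$ and $1-2\theta$.

(P2) A solution starting from a unit vector in the range of $E_0$ satisfies $|z_l(s)|\le e^{3s+1-|l|}$. Hence
$$|(A_w(p)-A_{w'}(p))z(s)|_\infty\le e^{3s+2}D(w,w')$$
for every $p$. Apply this bound in Duhamel's formula and to the factor $\Delta_j$.

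(P3) Let $t$ be the total duration, and suppose first that $N=|i_k|>0$. Form the ring consisting of $q$ periods of $w$. Perform each step on this ring, using its parameters on a window of $qN$ sites centred at its starting site. For large $q$, each factor $\Delta_j$ is still a difference of two ring operators. By Lemma 1(b), the unweighted path matrix $P_q$ converges to its counterpart $P$ on the line as $q\to\infty$.

Concatenating $q$ translates of the path goes once around the ring. The resulting operator has the form in Lemma 3, and its nonzero eigenvalues are those of $P_q^{\,q}$. Hence $\rho(P_q)\le K_\theta^ke^{\theta t}$, and the same bound holds for $P$. If $i_k=0$, use rings made from growing windows of $w$, with no concatenation.

We also have $\rho(P)\le41^ke^{3t-\sum|j_a|}$. Take the geometric mean of these two bounds with weights $1-\theta$ and $\theta$. By (9), it gives $\rho(P)\le e^{5\theta t-\theta\sum|j_a|}$, which implies (P3). ∎

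### B.5 Closing a growing path

A path may revisit vehicles whose types are already fixed. Its steps therefore cannot be reordered freely, and T1 does not apply. The next lemma takes its place. The perturbation of a recurrent product in its proof is in the spirit of Kalinin (2011).

**Lemma 5.** *The matrix of every path with $k$ steps has norm at most $C2^k$.*

*Proof.* We use only (P1)–(P3).

*A compact space of paths.* Identify each step with the triple $(t,j,G_\xi(\cdot))$, and take the closure of this set of triples, with uniform convergence in $w$. Properties (P1)–(P3) survive. By the Arzelà–Ascoli theorem, each subset $\{t+|j|\le R\}$ is compact. Form the one-point compactification and put $G_\infty=0$. By (P1), $G_\xi(w)$ is jointly continuous.

Let $\Omega$ consist of the sequences $\omega=(\xi_a,w^a)_{a\in\mathbb Z}$ such that $w^{a+1}=\sigma^{j_a}w^a$ whenever $\xi_a\ne\infty$. This space is compact and metrizable, and every finite path occurs in it. Let $\vartheta$ be the shift, and put $G(\omega)=G_{\xi_0}(w^0)$.

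Suppose the lemma fails. By T3, some ergodic measure has top exponent $\lambda>0$. Since $\lambda\le\int\log\|G\|$, (P1) shows that almost surely no step is $\infty$, and that $t$ and $j$ are integrable.

*A dominant direction.* Let $r$ be the multiplicity of $\lambda$. Then $\Lambda^rG$ has the simple top exponent $r\lambda$. By T4, choose a measurable unit vector $v(\omega)$ spanning its top space. Let $v^*(\omega)$ be the covector that vanishes on the other spaces and satisfies $v^*v=1$. Write

$$
\Lambda^rG(\omega)\,v(\omega)=m(\omega)\,v(\vartheta\omega),\qquad W=\Lambda^rG/m .
$$

The function $\log|m|$ is bounded above, and its ergodic averages tend to $r\lambda$. It is therefore integrable. Almost everywhere,

$$
W^{(k)}(\omega)-v(\vartheta^k\omega)v^*(\omega)\to0,\qquad\prod_{a<k}|m(\vartheta^a\omega)|\to\infty .\tag{11}
$$

In particular, $b(\omega)=\sup_{k\ge0}\|W^{(k)}(\omega)\|$ is finite.

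Call a positive function *tempered* if its logarithm at $\vartheta^a\omega$ is $o(|a|)$ as $a\to\pm\infty$, almost everywhere. We check that $b$ is tempered. We have
$$\log b-\log b\circ\vartheta\le\log\|W\|,$$
and the right side is integrable. The ergodic averages of the left side therefore converge almost everywhere to its integral. They also telescope and tend to zero in probability. So the integral is zero, and the ergodic theorem in both time directions gives the claim.

*Changing the types.* Keep the first $k$ steps and the normalizers $m$, but replace each $w^a$ by a sequence at distance $\delta_a$. By (P1) and (P2), the $a$-th factor of $W^{(k)}$ changes by at most $\Gamma(\vartheta^a\omega)\delta_a$, where $\Gamma=Ce^{3t+|j|}/|m|$. The function $\Gamma$ is tempered because its logarithm is integrable. Hence $\kappa=\Gamma\cdot(b\circ\vartheta)$ is tempered.

Expand the perturbed product $\widetilde W^{(k)}$, and bound each run of unperturbed factors by the value of $b$ at its start. This gives

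$$
\|\widetilde W^{(k)}-W^{(k)}\|\le b(\omega)\Big[\exp\Big(\sum_{a<k}\kappa(\vartheta^a\omega)\delta_a\Big)-1\Big].\tag{12}
$$

It now suffices to find, for a typical $\omega$, a sequence $k\to\infty$ such that:

- $v(\vartheta^k\omega)\to v(\omega)$;
- the first $k$ steps form a closed path after a change of types for which the sum in (12) tends to zero.

Indeed, (11) and (12) then give $\operatorname{tr}\widetilde W^{(k)}\to1$. The $r$-th exterior powers of these closed path matrices have unbounded traces, contradicting (P3).

*Zero drift.* Suppose $\int j=0$. Apply T5 to the preimages under $v$ of a countable base of open sets. This gives $k\to\infty$ with $i_k=0$ and $v(\vartheta^k\omega)\to v(\omega)$. These paths are already closed.

*Nonzero drift.* Properties (P1)–(P3) are symmetric under reflection of the line, so assume $\int j>0$. Extend the positions $i_a$ to negative $a$. Then $i_a/a\to\int j$ in both directions. Since $\kappa$ is tempered, the sums

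$$
Z^+(\omega)=\sum_{a\ge0}\kappa(\vartheta^a\omega)e^{-i_a},\qquad
Z^-(\omega)=\sum_{a<0}\kappa(\vartheta^a\omega)e^{i_a}
$$

are finite almost everywhere.

Write $w=w^0$ and $N=i_k$. Poincaré recurrence for the measurable map $\omega\mapsto(w^0,v,Z^-)$ gives a sequence $k\to\infty$ along which

$$
\sigma^Nw\to w,\qquad v(\vartheta^k\omega)\to v(\omega),\qquad Z^-(\vartheta^k\omega)\to Z^-(\omega).
$$

Let $w'$ be the $N$-periodic sequence that agrees with $w$ on $[0,N)$. The first $k$ steps form a closed path in $w'$. Since $N\to\infty$ and $\sigma^Nw\to w$,

$$
\eta_k:=\max\{D(w,w'),\,D(\sigma^Nw,w')\}\to0 .
$$

The sequences $w$ and $w'$ differ only at sites $l<0$ or $l\ge N$. So, for every $i\in\mathbb Z$,
$$D(\sigma^iw,\sigma^iw')\le\eta_k(e^{-i}+e^{i-N}).$$
The sum in (12) is therefore at most $\eta_k\big(Z^+(\omega)+Z^-(\vartheta^k\omega)\big)$, which tends to zero. ∎

### B.6 Proof of Proposition 1

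Fix $w$ and a signal $p(\cdot)$, with transitions $\Phi(t,s)$. Let $\Psi(t,s)$ follow this signal until time $\min\{t,s+t_*\}$ and use the parameter $0$ afterwards. Lemma 2 gives $\|\Psi(t,s)\|\le Ce^{\theta(t-s)}$. Duhamel's formula reads

$$
\Phi(t,s)=\Psi(t,s)+\int_{s+t_*}^t\Phi(t,s')\,[A_w(p(s'))-A_w(0)]\,\Psi(s',s)\,ds',
$$

where the integral is absent if $t\le s+t_*$.

Iterate this formula, which terminates after finitely many rounds, and insert (8). This expresses $\Phi(t,0)E_0$ as a sum over $k$ and over jumps, and an integral over durations, of unweighted $k$-step path matrices followed by one factor $\Psi$. The sums converge absolutely by Lemma 1(a). Lemma 5 gives

$$
\|\Phi(t,0)E_0\|\le Ce^{9\theta t}\sum_{k\ge0}\Big(2\int_{t_*}^\infty e^{-\theta s}ds\sum_{j\in\mathbb Z}e^{-\theta|j|}\Big)^k .
$$

By (9), the bracket is at most $6e^{-\theta t_*}/\theta^2\le\frac12$. By translation, every block of $\Phi(t,0)$ has norm at most $Ce^{9\theta t}$. By Lemma 1(a), sites farther than $3t$ away contribute at most 1 to any component. Thus $\|\Phi(t,0)\|\le C(1+t)e^{9\theta t}$, and $\theta$ was arbitrary. ∎

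### Proof of Theorem 1

Let $\alpha$ be the supremum in part 3. A norm with $\mu(A)\le-c$ on $\mathcal A(\mathcal S)$ gives $\rho(\Phi)\le e^{-ct}$. Hence $-M\le\alpha\le-c_*$.

*Sufficiency.* We encode platoons and rings in a single linear family. Its types are $(\tau,f)$ and $(\tau,g)$, its parameter set is $\mathbb R^n$, and its local state is $(y_i,z_i)\in\mathbb R^{2n}$:

$$
\begin{aligned}
(\tau,f):&\quad\dot y_i=Df_\tau(p_{i-1},p_i,p_{i+1})(y_{i-1},\,y_i,\,y_{i+1}+z_{i+1}),&\dot z_i&=-Mz_i,\\
(\tau,g):&\quad\dot z_i=Dg_\tau(p_{i-1},p_i)(y_{i-1},\,z_i),&\dot y_i&=-My_i.
\end{aligned}\tag{13}
$$

Its rows have norm at most $3M$.

The components in the right column evolve autonomously, so every ring transition of (13) is block triangular. If no $g$-type is present, the other components undergo a transition of an original ring. Otherwise they split into platoons, each ending at a $g$-type. Since $\alpha\ge-M$, the hypothesis of Proposition 1 holds.

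Every platoon embeds isometrically in a line of (13), with a $g$-type at site 0 and the autonomous components equal to zero. So, for every $c<-\alpha$, all platoon transitions satisfy $\|\Phi\|\le Ke^{-ct}$. Approximation by step signals extends this to the variational equation along any continuous motion.

Given two solutions, interpolate their initial states and disturbances linearly. The derivative with respect to the interpolation parameter solves a variational equation with input $d-\tilde d$. Integrating over that parameter gives (2). Since $c_*\le-\alpha$, this proves part 1.

*Necessity.* Suppose (2) holds for $d=\tilde d$. Every $C^1$ motion solves (1) for a suitable $d$. Differentiating with respect to the initial state bounds its variational transition by $Ke^{-ct}$. Such motions can agree with any step signal outside a set of times of arbitrarily small measure. Since the Jacobians are bounded, all platoon transitions obey the same bound.

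For second-order vehicles with acceleration disturbances, approximate a constant value $(q,v)$ by a fine smoothed sawtooth. It stays near $q$ and has slope $v$ outside a set of small measure, which gives the same conclusion.

Now unroll a ring onto the line, and compare each site with the centre of a long platoon. Lemma 1(b) gives $\|\Phi\|\le Ke^{-ct}$ for ring transitions too. For each arrangement, define

$$
|z|_{\mathcal S}=\sup_\Phi e^{ct}|\Phi z|_\infty ,
$$

where the supremum is over all its transitions and $t$ is the duration of $\Phi$. This is a norm in which $\mu(A)\le-c$ on $\mathcal A(\mathcal S)$. Hence $c\le c_*$, which is part 2.

Finally, (2) holds for every $c<-\alpha$, so part 2 gives $-\alpha\le c_*$. This proves part 3. ∎

### Proof of Corollary 1

Suppose that for each $k$ some catalogue, with types labelled $1,\dots,m$, violates the claim with $L=K=k$. Let $a_k\in[-M,M]$ be its value of $c_k$, and let $J^k$ be its family (13).

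Take all limits along a fixed free ultrafilter, and put $a=\lim a_k$. Define a linear family with parameter set $(\mathbb R^n)^{\mathbb N}$ by

$$
J_\tau(p,p',p'')=\lim J_\tau^k(p_k,p_k',p_k'').
$$

Each of its ring transitions is a limit of ring transitions of $J^k$ of the same length and duration. It therefore has spectral radius at most $e^{-at}$.

By Proposition 1, there is $T>0$ such that all line transitions of $J$ of duration $T$ have norm at most $b/3$, where $b=e^{-(a-\epsilon/2)T}$. Choose $R$ with $3e^{9MT-R}\le b/3$.

On the window $|l|<R$, every list of rows of $J^k$ is within $\delta_k$ of a list of rows of $J$ with the same types, where $\lim\delta_k=0$. Otherwise we could choose lists that stay a fixed distance away. Their types would be constant along the ultrafilter, and their limit would be a list of rows of $J$, a contradiction.

Changing the rows inside the window changes a transition of duration $T$ by at most $\delta_kTe^{3MT}$. By Lemma 1(b), changing the rows outside it changes the central component by at most $b/3$. So, for infinitely many $k$, all line transitions of $J^k$ of duration $T$ have norm at most $b\le e^{-(a_k-\epsilon)T}$.

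Iterating gives (2) with $c=a_k-\epsilon$ and $K=e^{4MT}$. This is a contradiction for large $k$. The inequality $c_L-\epsilon\le c_*$ follows from part 2 of Theorem 1. ∎

### Proof of Theorem 2

Hooper (1966) proved that it is undecidable whether a Turing machine halts from every configuration, where infinite tapes are allowed. We use the affine encoding of Moore (1990) and Blondel et al. (2001). The use of aperiodicity parallels Kari (1992).

*Encoding.* Take as tape symbols the odd digits of an odd base $B$. Represent a half-tape $a_1a_2\dots$ by $\sum a_kB^{-k}$. A configuration is then a point of $\mathbb R^3$, consisting of the state and the two half-tapes. Removing a leading digit $a$ is the map $r\mapsto Br-a$ on $[a/B,(a+1)/B]$, and inserting it is the inverse map.

One move of the machine is thus a map $F$ that is rational affine on each of finitely many disjoint closed boxes. We retain only the non-halting boxes. An infinite run gives an infinite orbit in these boxes. Conversely, given an infinite orbit, decode its initial half-tapes by removing digits as long as possible and padding with a fixed symbol. This decoding commutes with the moves, so it gives an infinite run.

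In $\mathbb R^5=\mathbb R^3\times\mathbb C$, define the compact relation

$$
\mathcal R=\Big\{\big((y,\zeta),\,(F(y),\tfrac{3+4\mathrm i}5\zeta)\big):\ y\text{ in a retained box},\ |\zeta|=1\Big\}.
$$

Since $(3+4\mathrm i)/5$ is not a root of unity, $\mathcal R$ has no cycles. By compactness, its chains have bounded length exactly when the machine halts from every configuration.

For each box, let $P$ be the sum of the squared violations of the equations and inequalities defining that part of $\mathcal R$. Include the equation $|\zeta|^2=1$ for both points. Put
$$\phi=\prod_{\text{boxes}}\big(1-\max\{0,1-4P\}^2\big).$$
Then $\phi$ is $C^1$, takes values in $[0,1]$, and vanishes exactly on $\mathcal R$. For some $R_0\ge1$, it equals 1 unless both its arguments have norm in $[\frac12,R_0]$. Every vehicle uses the law

$$
\dot x_i=-\phi(x_{i-1},x_i)\,x_i+d_i ,
$$

which satisfies Assumption 1.

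*Convergence.* Let $d=0$ and write $\phi_i=\phi(x_{i-1},x_i)$. Each $|x_i|$ is nonincreasing, so it lies in $[\frac12,R_0]$ during a time interval $I_i$. With $h=\log(2R_0)$,

$$
|x_i(t)|\le e^{|I_i|-t}|x_i(0)|,\qquad\int_{I_i}\phi_i\,dt\le h,\qquad|I_i\setminus I_{i-1}|\le h .
$$

In a platoon with $x_0=0$, the interval $I_0$ is empty, so $|I_i|\le ih$.

Suppose that $L$ consecutive values of $\phi$ always sum to at least $\eta>0$. Then $|I_i\cap\dots\cap I_{i-L}|\le Lh/\eta$, and so

$$
|I_i|\le Lh(1+1/\eta).\tag{14}
$$

On a ring, this applies with $L=N$ and some $\eta>0$, by compactness and the absence of cycles. This proves part 1.

*The machine always halts.* Then (14) holds for $i>L$ with $L$ and $\eta$ independent of $N$, while $|I_i|\le Lh$ for $i\le L$. So all undisturbed platoons halve their norm within a common time $T$. With disturbances, Gronwall's inequality gives

$$
|X(t+T)|_\infty\le\tfrac12|X(t)|_\infty+Te^{MT}\sup\nolimits_s|d(s)|_\infty .
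$$

Iterating gives Definition 2.

*The machine has an infinite run.* Let $a_1,a_2,\dots$ be an infinite chain of $\mathcal R$. Take $d=0$ and $x_i(0)=a_i$. The constant sequence $(a_i)$ satisfies the equation of every vehicle except the first. The weighted Gronwall argument of Lemma 1(b) therefore gives $|x_N(t)-a_N|\le Ce^{3Mt-N}$.

Since $|a_N|\ge1$, we have $\sup_N|X(t)|_\infty\ge1$ for every $t$. The initial states are bounded by $R_0$, so no class-$\mathcal{KL}$ estimate holds uniformly in $N$. ∎

## References

- Atkinson, G. (1976). Recurrence of co-cycles and random walks. *J. London Math. Soc.* (2) 13.
- Bamieh, B., Paganini, F., Dahleh, M. (2002). Distributed control of spatially invariant systems. *IEEE Trans. Autom. Control* 47.
- Bando, M., Hasebe, K., Nakayama, A., Shibata, A., Sugiyama, Y. (1995). Dynamical model of traffic congestion and numerical simulation. *Phys. Rev. E* 51.
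- Berger, M., Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra Appl.* 166.
- Besselink, B., Johansson, K. H. (2017). String stability and a delay-based spacing policy for vehicle platoons subject to disturbances. arXiv:1702.01031.
- Besselink, B., Knorn, S. (2018). Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Syst. Lett.* 2.
- Blondel, V., Bournez, O., Koiran, P., Papadimitriou, C., Tsitsiklis, J. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255.
- Chandler-Wilde, S., Hagger, R. (2015). On symmetries of the Feinberg–Zee random hopping matrix. arXiv:1509.00791.
- Farnam, A., Sarlette, A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.
- Froyland, G., Lloyd, S., Quas, A. (2010). Coherent structures and isolated spectrum for Perron–Frobenius cocycles. *Ergodic Theory Dynam. Systems* 30.
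- Herman, I., Martinec, D., Hurák, Z., Šebek, M. (2015). Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon. *IEEE Trans. Autom. Control* 60.
- Hooper, P. (1966). The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* 31.
- Kalinin, B. (2011). Livšic theorem for matrix cocycles. *Ann. of Math.* 173.
- Karafyllis, I., Theodosis, D., Papageorgiou, M. (2025). Sufficient conditions for string stability. arXiv:2511.08027.
- Kari, J. (1992). The nilpotency problem of one-dimensional cellular automata. *SIAM J. Comput.* 21.
- Kassel, F., Potrie, R. (2022). Eigenvalue gaps for hyperbolic groups and semigroups. *J. Mod. Dyn.* 18; arXiv:2002.07015.
- Molinari, L. (2008). Determinants of block tridiagonal matrices. *Linear Algebra Appl.* 429.
- Monteil, J., Russo, G., Shorten, R. (2018). On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems. arXiv:1801.07564.
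- Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64.
- Morris, I. (2012). The generalised Berger–Wang formula and the spectral radius of linear cocycles. *J. Funct. Anal.* 262.
- Morris, I. (2013). Mather sets for sequences of matrices and applications to the study of joint spectral radii. *Proc. London Math. Soc.* 107.
- Stüdli, S., Seron, M., Middleton, R. (2017). Network systems and string stability. arXiv:1702.05826.
- Swaroop, D., Hedrick, J. K. (1996). String stability of interconnected systems. *IEEE Trans. Autom. Control* 41.
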